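# Automatic Learning from Shuffled Texts

Claude

*Autonomous unpublished manuscript*

## Abstract

Hölzl, Jain, Schlicht, Seidel and Stephan proved that every automatic family satisfying the tell-tale condition can be verified from texts in which all words occur equally often. We show that verification cannot be improved to learning here, not even on average. We construct one automatic family of finite, pairwise incomparable languages and a sequence of finite subfamilies with the following property. Fix a finite $k$, draw the target uniformly from the $d$-th subfamily, and present $k$ copies of each of its words in uniformly random order, with no pauses in between. Then the success probability of every automatic learner tends to $0$ as $d$ grows, even for partial learning and with random coins.

The method gives two further bounds. To learn this family from all orders, an automatic learner needs a hint of length linear in the word length, which is also the order of the index given to a verifier. Moreover, for automatic families satisfying the tell-tale condition, verification from one-one text always tolerates one word occurring twice, but in general not two such words.

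**Keywords:** Inductive inference, automatic learner, verifier, balanced text, random order, entropy.

## 1. Introduction

In the model of Gold (1967), a learner reads a text, that is, a listing of an unknown language, and has to settle on an index of that language. Angluin (1980) described the learnable indexed families in terms of tell-tale sets. A recursive learner can keep everything it has read, so it gains nothing from seeing a word twice.

Jain, Luo and Stephan (2012) required both the family and the update function of the learner to be automatic, in the sense of Khoussainov and Nerode (1995). Such a learner is forced to forget, and some automatic families with tell-tales are beyond its reach. They also proved that this loss disappears on fat text, where each word returns infinitely often. Jia (2013) found that a ban on repetitions can help as well: languages which omit a single word are automatically learnable from one-one text.

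Hölzl, Jain, Schlicht, Seidel and Stephan (2017) introduced balanced texts, in which all words occur equally often, and verifiers, which receive an index in advance and only have to decide whether it is correct. They proved that every automatic family satisfying the tell-tale condition is verifiable from balanced text. They asked whether all such families are even automatically learnable from one-one text or from balanced text.

A negative answer to this question needs only one bad text for each learner. That would leave open whether the obstacle is met by anything other than a carefully arranged order. The distinction is real: languages which omit two words defeat every automatic learner on some one-one text, but in random order they can be learnt with probability $1-\varepsilon$ for any fixed $\varepsilon>0$ (Example 4.1). Also, sampling a finite language uniformly with replacement produces a fat text almost surely. One might therefore hope that the verification theorem becomes a learning theorem for typical orders.

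The main result of this article, Theorem 4.3, rules this out. There is an automatic family of finite, pairwise incomparable languages on which, for every fixed finite $k$, every automatic learner fails for almost all targets and almost all orders of $k$ copies of their words. Here the targets come from an explicit sequence of finite subfamilies, the data arrive without pauses, and "almost all" means a fraction tending to $1$. The learner may use coins and need only learn partially. By contrast, the family is verifiable from arbitrary text.

The lower bounds of Jain, Luo and Stephan (2012) and of Hölzl et al. (2017) count the possible memories after a short sequence of data. The size of the memory cannot explain the present result. Our family has only $2^{O(n)}$ members with words of length $n$, so a sum of suitable $O(n)$-bit hash values of the data identifies the target. We use instead that an automatic update moves only a bounded amount of information across any given position. An entropy argument turns this into the statement that the learner often cannot tell two absent words $uv,u'v'$ from the two words $u'v,uv'$. The family offers many independent occasions for this confusion.

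Several ingredients have earlier sources. Lemma 3.1 is a crossing-sequence argument in the style of Hennie (1965); Case, Jain, Seah and Stephan (2013) connected such arguments with automatic functions. Ganguly (2008) and Li, Nguyen and Woodruff (2014) reduced streaming algorithms to linear sketches by studying differences of frequency vectors which lead to the same memory. Kannan, Mossel and Yaroslavtsev (2016) and Hosseini, Lovett and Yaroslavtsev (2019) used random streams for this purpose. These reductions concern bounded memory and updates which can cancel, and Kallaugher and Price (2020) showed that the equivalence can fail when frequencies are bounded. We therefore give a direct proof. Measuring information by the entropy increments of a random sum goes back at least to Kaimanovich and Vershik (1983).

Section 5 applies the method to two other possible improvements of the verification theorem: shortening the information given in advance, and tolerating a few unexpected repetitions.

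## 2. Definitions and notations

The convolution $\mathrm{conv}(x_1,\dots,x_r)$ writes the words $x_1,\dots,x_r$ on parallel tracks and pads the shorter ones with $\Diamond$. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. A family $\{L_e:e\in E\}$ is automatic if $E$ is regular and the relation $x\in L_e$ is automatic.

**Definition 2.1.** A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ whose set of words is $L$. It is a *$k$-text* if every word of $L$ occurs exactly $k$ times. It is *one-one* if $k=1$, *fat* if $k=\infty$, and *balanced* if it is a $k$-text for some $1\le k\le\infty$.

For finite $L$ and finite $k$, a *shuffled $k$-text* is obtained by arranging $k$ copies of each word of $L$ in uniformly random order and appending $\#^\infty$.

Our lower bounds hold for a slightly more general kind of learner than usual.

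**Definition 2.2.** An *automatic learner* $M$ is an automatic function which, in each cycle, maps the old memory, the current datum and an auxiliary word to a new memory and a conjecture. Memories are words over a finite alphabet $\Gamma$. A *setting* consists of an initial memory and one auxiliary word for each cycle.

In a given setting, $M$ *learns* $L$ from a text if its conjectures converge to an index of $L$. It *succeeds*, or *partially learns* $L$, if exactly one conjecture is issued infinitely often and this conjecture is an index of $L$. The conjectures may refer to any fixed hypothesis space.

Learning implies success. The usual automatic learners have the setting in which all words are empty. A learner with coins has a random setting which is independent of the target and the text. Our bounds hold uniformly for all settings and so cover both cases.

**Definition 2.3** (Angluin (1980); Hölzl et al. (2017))**.** A family satisfies the *tell-tale condition* if every $L_e$ has a finite subset $D_e$ such that no member $L$ of the family satisfies $D_e\subseteq L\subsetneq L_e$.

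A *verifier* is an automatic learner without auxiliary words which reads an index $e$ before the text and conjectures *yes* or *no*. The text is assumed to be for a member of the family. It *verifies* the family from a class of texts if, on these texts, it converges to *yes* when the text is for $L_e$ and to *no* otherwise. It *partially verifies* the family if it says *yes* infinitely often exactly when the text is for $L_e$.

The following is the result whose limits we study.

**Theorem 2.4 (Hölzl et al. (2017), Theorems 3.4 and 3.7).** *For automatic families, the tell-tale condition is equivalent to verifiability from balanced text. Partial verifiability from balanced text holds for all automatic families.*

We write $H$ for Shannon entropy and $I$ for mutual information, both in bits, and use their standard properties; see Cover and Thomas (2006). We also need the following standard continuity estimate.

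**Lemma 2.5.** *Let the laws of $(X,V)$ and $(X',V')$ have total variation distance at most $\eta$. Suppose that each value of $V$ leaves at most $2^h$ values for $X$, and likewise for $V'$ and $X'$. Then $|H(X\mid V)-H(X'\mid V')|\le 1+\eta h$.*

**Proof.** Couple the pairs so that they differ with probability at most $\eta$, and let $F$ be the indicator of their equality. Then
$$H(X\mid V)\le 1+H(X\mid V,F)\le 1+\eta h+\Pr(F=1)\,H(X'\mid V',F=1)\le 1+\eta h+H(X'\mid V').$$
The other inequality is symmetric. $\square$

## 3. The beginning of a shuffled text

Throughout this section we fix an automatic learner $M$ and a finite $k\ge1$. Constants may depend on $M$ and $k$, but never on the setting.

A *box* $U$ is a set of words of equal length obtained by fixing the letters at some positions and letting the remaining, *free*, positions range over $\{0,1\}$. Given an interval $J_0$ of $m$ free positions, the *row* of $x\in U$ is its part inside $J_0$, and the *column* of $x$ is its part outside $J_0$.

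**Lemma 3.1.** *There is a constant $c\ge1$, depending only on $M$, with the following property. Fix a setting, a cycle, the memory before that cycle, and the columns of the next $h$ data, all of which lie in $U$. As their rows vary, the memory after these data takes at most $2^{c(m+h)}$ values.*

**Proof.** Take a deterministic automaton with $q$ states which accepts the words $\mathrm{conv}(\mu,x,r,\mu')$ such that $M$ updates the memory $\mu$ to $\mu'$ on datum $x$ and auxiliary word $r$. For each of the $h$ cycles, record its states just before and just after $J_0$. Record also the letters of the final memory inside $J_0$, regarding memories as padded with $\Diamond$. There are at most $q^{2h}(|\Gamma|+1)^m$ records.

Consider two sequences of data with the same record. We show by induction that their memories always agree outside $J_0$. Assume that this holds before some cycle, and take the two convolutions accepted in that cycle. Replace the part of the first inside $J_0$ by the corresponding part of the second. The recorded states agree, so the resulting word is accepted. Up to padding, its first three tracks are those of the second convolution. Its fourth track is therefore the new memory for the second sequence. By construction, this track agrees outside $J_0$ with the new memory for the first sequence.

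The final memories also agree inside $J_0$. Hence the record determines the final memory. $\square$

For $x\in U$, let $[x]\in\mathbb Z^U$ be the unit vector at $x$. For a set or sequence $\sigma$ of words, let $[\sigma]$ be the sum of the unit vectors of its entries.

Put $Q=|U|$. For a parameter $0<\theta\le1/4$, let
$$t=k\lfloor\theta Q/k\rfloor .$$
Let $\sigma$ consist of the first $t$ data of a shuffled $k$-text for the whole box $U$, and let $\mu$ be the memory after $\sigma$. We call $s=(\mu,[\sigma])$ the *configuration* and denote its distribution by $p$. We regard $p$ as a function on all of $\Gamma^*\times\mathbb Z^U$ and write $(\mu,A)+\Delta=(\mu,A+\Delta)$. If $p(\mu,A)>0$, then all entries of $A$ lie between $0$ and $k$.

Suppose that $K$ random words are each added $k$ times to the counts without being shown to the learner. Their rows contain $Km$ bits. The next proposition says that the memory and the altered counts together reveal only $O(m)$ of these bits, with a constant independent of $K$.

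**Proposition 3.2.** *Let $c_k=k(c+2)+1$. For every $K\ge1$ and $\theta=1/(4K^2)$, there is an $m\ge6$ such that the following holds for all boxes with $Q$ sufficiently large, all intervals $J_0$ of $m$ free positions and all settings. Let $Y=(Y_1,\dots,Y_K)$ be uniform in $U^K$ and independent of $s$, and let $C_Y$ be its sequence of columns. Then*
$$I\bigl(Y;\ s+k[Y]\ \big|\ C_Y\bigr)\le c_k m .$$

**Proof.** Choose an integer $m\ge 6+2kK(k/\theta+c)$. Divide the first $t$ cycles into $k$ consecutive windows of length $w=t/k$. Intuitively, each window will conceal one copy of $[Y]$.

**Separating the windows.** Label the copies of each word by $1,\dots,k$, and let $\lambda(h)$ be the label shown in cycle $h\le t$. Given $\lambda$, the words with label $j$ form a uniformly random repetition-free sequence over $U$, independently for different $j$.

Call $\lambda$ *typical* if, for every $j$, window $j$ has at least $w/(2k)$ cycles with label $j$. This number is hypergeometric with mean $w/k$ and variance at most $w/k$. By Chebyshev's inequality, $\lambda$ is atypical with probability at most $4k^2/w$.

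As $Y$ is independent of $\lambda$, conditioning on $\lambda$ cannot decrease the mutual information in question. For each value of $\lambda$, this information is at most $Km$. The atypical values thus contribute at most $m$ when $Q$ is large. It remains to prove the bound $k(c+2)m$ for a fixed typical $\lambda$.

For each $j$, draw a uniformly random repetition-free sequence
$$g_{j,1},\dots,g_{j,t},\ y_{j,1},\dots,y_{j,t}$$
over $U$, independently of the other sequences and of $Y$. Let $Z$ be the list of all the words $g_{j,h}$, and put $B=\lfloor w/(2kK)\rfloor$. We shall choose integers $0\le i_1,\dots,i_k<B$. The first $i_jK$ cycles with label $j$ in window $j$ show $y_{j,1},\dots,y_{j,i_jK}$. Every other cycle $h$ shows $g_{\lambda(h),h}$. For any fixed choice of the $i_j$, the data have the correct distribution given $\lambda$.

**One window.** Suppose that $i_1,\dots,i_{j-1}$ have been chosen, and let $\nu_j$ be the memory at the start of window $j$. Given $Z$, this memory is independent of $(y_{j,1},\dots,y_{j,t})$.

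Put $\mu_0=\nu_j$. For $1\le i\le B$, let $\mu_i$ be the memory just after $y_{j,iK}$ is read, assuming that at least $iK$ of the words $y_{j,h}$ are used. It does not depend on how many more are used. For $0\le i\le B$, define
$$A_i=\sum_{h\le iK}[y_{j,h}],\qquad G_i=(Z,\ \nu_j,\ \mu_i,\ \text{the columns of }y_{j,1},\dots,y_{j,iK}),\qquad \Phi_i=H(A_i\mid G_i).$$
Then $\Phi_0=0$. Also $\Phi_B\le Q$, because $A_B$ is a vector of zeros and ones.

Fix $i<B$. Let $X=(y_{j,iK+1},\dots,y_{j,(i+1)K})$, with columns $C_X$, so that $A_{i+1}=A_i+[X]$. Let $h_i$ be the number of cycles leading from $\mu_i$ to $\mu_{i+1}$; then $\sum_i h_i\le w$. The pair $(G_i,C_X)$ fixes the columns of all data in these cycles, and together with $\mu_{i+1}$ it determines $G_{i+1}$. Lemma 3.1 gives
$$\Phi_{i+1}\ge H(A_{i+1}\mid G_i,C_X)-c(m+h_i).\tag{1}$$

Given $Z$, $\nu_j$ and $y_{j,1},\dots,y_{j,iK}$, the tuple $X$ is uniform among the repetition-free $K$-tuples which avoid $g_{j,1},\dots,g_{j,t},y_{j,1},\dots,y_{j,iK}$. The number of available words in each column is determined by $G_i$. Hence $C_X$ and $A_i$ are independent given $G_i$. The pairs $(A_i,X)$ and $(A_{i+1},X)$ determine each other, so the chain rule yields
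$$H(A_{i+1}\mid G_i,C_X)+H(X\mid A_{i+1},G_i,C_X)=\Phi_i+H(X\mid A_i,G_i,C_X).$$
Together with (1), this gives
$$H(X\mid A_i,G_i,C_X)-H(X\mid A_i+[X],G_i,C_X)\le\Phi_{i+1}-\Phi_i+c(m+h_i).\tag{2}$$

We now replace $X$ by $Y$. The conditional law of $X$ described above is that of $Y$ conditioned on having no repetition and no excluded word. This condition fails with probability at most $2tK/Q\le1/(2K)$. Thus the laws of $(A_i,G_i,X)$ and $(A_i,G_i,Y)$ have total variation distance at most $1/(2K)$. By Lemma 2.5, the replacement changes each entropy on the left of (2) by at most $1+m/2$. Since $H(Y\mid A_i,G_i,C_Y)=Km=H(Y\mid G_i,C_Y)$, we obtain
$$I(Y;\ A_i+[Y]\mid G_i,C_Y)\le\Phi_{i+1}-\Phi_i+c(m+h_i)+m+2 .$$
The average of the right side over $0\le i<B$ is at most
$$(c+1)m+2+\frac{Q+cw}{B}.$$
As $Q\to\infty$, the fraction tends to $2kK(k/\theta+c)$. By the choice of $m$, for large $Q$ some $i<B$ satisfies
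$$I(Y;\ A_i+[Y]\mid G_i,C_Y)\le(c+2)m.\tag{3}$$
Let $i_j$ be this $i$, and put $O_j=(G_i,\ A_i+[Y])$.

**Combining the windows.** After $\mu_{i_j}$, window $j$ shows only words listed in $Z$. So $O_j$ determines the memory at the end of window $j$. Moreover, the count vector of $s+k[Y]$ is the sum of the second components of $O_1,\dots,O_k$ and of a vector determined by $Z$. Hence $s+k[Y]$ is a function of $O_1,\dots,O_k$. As $Z$ is independent of $Y$,
$$I(Y;\ s+k[Y]\mid C_Y)\le\sum_{j=1}^k I(Y;O_j\mid O_{<j},Z,C_Y),$$
where $O_{<j}=(O_1,\dots,O_{j-1})$.

The memory $\nu_j$ is a function of $O_{<j}$. The variable $O_j$ is a function of $\nu_j$, $Z$, $Y$ and $(y_{j,1},\dots,y_{j,t})$, and the last sequence is independent of $(O_{<j},Y)$ given $Z$. Therefore
$$H(O_j\mid O_{<j},Z,C_Y)\le H(O_j\mid\nu_j,Z,C_Y),\qquad H(O_j\mid O_{<j},Z,Y)=H(O_j\mid\nu_j,Z,Y).$$
So the $j$-th summand is at most $I(Y;O_j\mid\nu_j,Z,C_Y)$. The first component of $O_j$ contains $\nu_j$ and $Z$ and is independent of $Y$. The last quantity thus equals the left side of (3). Summing over $j$ gives the bound $k(c+2)m$. $\square$

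Next we use this uncertainty to find changes which involve only four words.

**Definition 3.3.** Let $J$ be an interval of $\ell>m$ free positions of $U$. Write a word of $U$ as $(u,v,z)$, where $u$ occupies the first $m$ positions of $J$, $v$ occupies the rest of $J$, and $z$ is the part outside $J$. A *$J$-line* consists of the $2^\ell$ words with a given $z$.

For a pair $P=\{(u,v,z),(u',v',z)\}$ with $u\ne u'$ and $v\ne v'$, its *crossing* is
$$P^\times=\{(u',v,z),(u,v',z)\}.$$
Such a pair is *$\delta$-exchangeable at $s$* if
$$p\bigl(s+k[P]-k[P^\times]\bigr)\ge\delta\,p(s)>0 .$$

The pairs $P$ and $P^\times$ are disjoint, and counts lie between $0$ and $k$. So if $P$ is exchangeable at $s$, then the words of $P$ have count $0$ in $s$ and the words of $P^\times$ have count $k$.

**Proposition 3.4.** *For every $0<\varepsilon<1$ there are $0<\theta\le\varepsilon$, $\delta>0$ and integers $\ell_0>m\ge6$ with the following property. Take any box, any interval $J$ of $\ell\ge\ell_0$ free positions and any setting. Draw $s$ according to $p$ and, independently, a uniformly random $J$-line. With probability at least $1-\varepsilon$, this line contains at least $\delta4^\ell$ pairs which are $\delta$-exchangeable at $s$.*

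**Proof.** Let $K=\lceil18c_k/\varepsilon\rceil$ and take $\theta$ and $m$ from Proposition 3.2. Rows refer to the first $m$ positions of $J$. Put
$$N=2^m,\qquad\kappa=N^{K+1},\qquad\alpha=\frac{\varepsilon}{6\kappa},\qquad\eta=\frac{\alpha}{\kappa},\qquad\delta=\frac{\eta}{8N}.$$
Choose $\ell_0$ so large that $\eta2^{\ell_0}\ge2N$ and that Proposition 3.2 applies whenever $Q\ge2^{\ell_0}$.

The idea is as follows. The row of one word can usually be changed, at the price of a correction in a few fixed columns. Only boundedly many corrections exist, so the same correction can be undone by a change in a second word.

**Changing one word.** Let $W=s+k[Y]$, and let $R_1,\dots,R_K$ be the rows of $Y$. They are independent given $C_Y$, so $\sum_r I(R_r;W\mid C_Y)\le c_km$. By symmetry,
$$H(R_1\mid W,C_Y)\ge m-c_km/K .$$
Call a value of $(W,C_Y)$ *sharp* if it gives some value of $R_1$ conditional probability above $1/2$. Given a sharp value, $R_1$ has entropy at most $1+m/2\le2m/3$. Hence $(W,C_Y)$ is sharp with probability at most $3c_k/K\le\varepsilon/6$.

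Given $(W,C_Y)$, the conditional probability of a tuple $Y'$ with columns $C_Y$ is proportional to $p(W-k[Y'])$. Suppose that $(W,C_Y)$ is not sharp. Then the true tuple has conditional probability at most $1/2$, while the tuples with a different first row have total conditional probability at least $1/2$. There are at most $N^K$ of these, so one of them satisfies
$$p\bigl(s+k[Y]-k[Y']\bigr)\ge N^{-K}p(s).$$
By averaging, we can fix $Y_2,\dots,Y_K$ so that such a $Y'$ exists with probability at least $1-\varepsilon/6$ over $s$ and $Y_1$.

A *colour* is a triple $\chi=(u,u',\xi)$, where $u\ne u'$ are rows and $\xi=k\sum_{r\ge2}([Y_r]-[Y_r'])$ for some words $Y'_r$ in the columns of the fixed words $Y_r$. There are at most $\kappa$ colours. Put
$$\Delta(\chi,v,z)=k[(u,v,z)]-k[(u',v,z)]+\xi .$$
We have shown that, with probability at least $1-\varepsilon/6$ over $s$ and a uniform word $(u,v,z)$, there is a colour $\chi$ with first entry $u$ such that
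$$s'=s+\Delta(\chi,v,z)\quad\text{satisfies}\quad p(s')\ge p(s)/\kappa .\tag{4}$$

**Undoing the correction.** For any $s'$, $\chi$ and $z$, let
$$V(s',\chi,z)=\bigl\{v'\in\{0,1\}^{\ell-m}:\ p\bigl(s'-\Delta(\chi,v',z)\bigr)\ge\alpha\,p(s')\bigr\}.$$
We exclude two events. In both, $s'$ stands for $s+\Delta(\chi,v,z)$.

- For some colour $\chi$, we have $v\notin V(s',\chi,z)$, that is, $p(s)<\alpha p(s')$. For fixed $\chi,v,z$, summing over $s$ bounds the probability by $\alpha$. So the event has probability at most $\kappa\alpha=\varepsilon/6$.
- For some colour $\chi$, condition (4) holds and $V(s',\chi,z)$ contains $v$ but has density below $\eta$ in $\{0,1\}^{\ell-m}$. Fix $\chi$ and $z$, and sum over $(s',v)$ in place of $(s,v)$. Each $s'$ admits at most an $\eta$-fraction of the words $v$, and for these $p(s)\le\kappa p(s')$. This gives the bound $\kappa\eta$ for each colour. So the event has probability at most $\kappa^2\eta=\varepsilon/6$.

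Thus, with probability at least $1-\varepsilon/2$, there is a colour $\chi=(u,u',\xi)$ for which (4) holds and $V(s',\chi,z)$ has density at least $\eta$. In this case call $(u,v,z)$ *good* for $s$.

For a good word, take any $v'\in V(s',\chi,z)\setminus\{v\}$ and let $P=\{(u,v,z),(u',v',z)\}$. The vector $\xi$ cancels in
$$s'-\Delta(\chi,v',z)=s+k[P]-k[P^\times].$$
This configuration has probability at least $\alpha p(s')\ge\eta p(s)\ge\delta p(s)$. Hence a good word belongs to at least $\eta2^\ell/N-1\ge\eta2^\ell/(2N)$ exchangeable pairs.

By Markov's inequality, with probability at least $1-\varepsilon$ over $s$ and $z$, at least half of the words on the line are good. Each pair is counted at most twice, so the line then contains at least $\eta4^\ell/(8N)=\delta4^\ell$ exchangeable pairs. $\square$

**Corollary 3.5.** *There is an $\ell_0\ge3$ such that, for every box $U$ with $\ell_0$ consecutive free positions and every setting, there are disjoint pairs $P,P'\subseteq U$ and sequences $\sigma,\sigma'$ over $U$ as follows. They have equal length, contain no word more than $k$ times, lead to the same memory, and satisfy*
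$$[\sigma']=[\sigma]+k[P]-k[P'].$$
*Consequently, some arrangement of $k$ copies of $U\setminus P$ and some arrangement of $k$ copies of $U\setminus P'$ lead to the same memory.*

**Proof.** Proposition 3.4 with $\varepsilon=1/2$ provides a configuration with an exchangeable pair $P$; put $P'=P^\times$. For the last claim, append to both sequences one sequence with the nonnegative count vector $k[U\setminus P]-[\sigma]=k[U\setminus P']-[\sigma']$. $\square$

## 4. Learning from shuffled text

A single missing pair is an obstacle in the worst case, but not in the typical case. The algorithm below adapts the folklore solution of the missing-numbers puzzle; see Muthukrishnan (2005) for the puzzle.

**Example 4.1.** *The family of all sets $\{0,1\}^n\setminus\{a,b\}$ with $n\ge3$ and distinct $a,b\in\{0,1\}^n$ is not automatically learnable from one-one text. However, for every $\varepsilon>0$, some automatic learner without coins learns each member from shuffled one-one text with probability at least $1-\varepsilon$.*

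**Proof.** The first claim follows from Corollary 3.5.

For the second, choose $q$ with $(2/3)^q\le\varepsilon$ and regard words as vectors over the field with two elements. The learner stores the first $q$ data $r_1,\dots,r_q$. It maintains the sum $X_0$ of all data and, for $1\le i\le q$, the sum $X_i$ of all data $x$ with $r_i\cdot x=1$. The first $q$ data enter these sums once they have all been stored. These operations are automatic. The finitely many $n$ with $2^n-2<q$ are handled by a table.

The elements of an affine space of dimension at least two sum to zero. So at the end $X_0=a+b$. If $r_i\cdot X_0=1$, then $X_i$ is one of $a,b$ and $X_i+X_0$ is the other. The learner bases its conjecture on the least such $i$. The probability that no such $i$ exists is at most $(2^{n-1}/(2^n-2))^q\le(2/3)^q$. $\square$

To make failure typical, we place many missing pairs around a common centre. This keeps the family automatic.

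**Definition 4.2.** For $d\ge2$ and $\ell_1,\dots,\ell_d\ge2$, consider the box
$$U=\{0,1\}^{\ell_1}\,2\,\{0,1\}^{\ell_2}\,2\cdots\{0,1\}^{\ell_d}\,2 .$$
For $a\in U$, let $a_j$ be its $j$-th binary segment, and let $a(j,y)$ be $a$ with this segment replaced by $y$. An index is a word $e=\mathrm{conv}(a,b,b')$ such that $a,b,b'$ lie in the same such box $U$ and $a_j,b_j,b_j'$ are pairwise distinct for every $j$. Put
$$P_j=\{a(j,b_j),\,a(j,b'_j)\},\qquad S_e=P_1\cup\dots\cup P_d,\qquad L_e=U\setminus S_e .$$
We call $a$ the *centre*. Let $\mathcal L$ be the family of all these languages, and let $\mathcal L_{d,\ell}$ be the subfamily with $d$ segments, all of length $\ell$.

The set $S_e$ has $2d$ elements. It determines the centre, since $a_j$ is the most frequent $j$-th segment in $S_e$, and hence it determines the pairs $P_j$. A uniform member of $\mathcal L_{d,\ell}$ is therefore obtained by choosing $a$ uniformly and then choosing the pairs $P_j$ uniformly and independently.

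**Theorem 4.3.** *The family $\mathcal L$ has the following properties.*

1. *It is an automatic family of finite, pairwise incomparable languages. It satisfies the tell-tale condition and is verifiable from arbitrary text.*
2. *For every automatic learner $M$ and every finite $k\ge1$, there is a sequence $\varepsilon_d\to0$ as follows. In every setting, if $L$ is drawn uniformly from $\mathcal L_{d,d}$, then $M$ succeeds on a shuffled $k$-text for $L$ with probability at most $\varepsilon_d$.*

**Proof.** The index set is regular. A word $x$ lies in the box of $a$ iff it has the same length as $a$ and has the letter $2$ at the same positions. It then lies in $S_e$ iff it differs from $a$ in exactly one segment and agrees there with $b$ or with $b'$. A finite automaton can check this.

All members of $\mathcal L$ are nonempty. Those in the same box have equal size, and those in different boxes are disjoint. So no member properly contains another, and the empty set is a tell-tale for each. A verifier says *yes* until it sees a word outside $L_e$, and *no* from then on. This proves the first claim.

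For the second claim, fix $0<\varepsilon\le1/32$ and take $\theta,\delta,m$ from Proposition 3.4. Let $U=(\{0,1\}^d2)^d$. We assume that $d$ is large in terms of $M$, $k$ and $\varepsilon$. The plan is to show that, after the first $t$ data, many other targets are at least a constant fraction as likely as the true one, even to an observer who sees all later data.

**Removing the missing words.** Draw $s$ according to $p$, the distribution for the whole box $U$. Independently, draw a uniform $L=U\setminus S$ from $\mathcal L_{d,d}$, with centre $a$ and pairs $P_1,\dots,P_d$. Let $\mathcal A$ be the event that all words of $S$ have count $0$ in $s$.

The first $t$ data avoid $i$ specified copies with probability
$$\gamma_i=\prod_{h=0}^{i-1}\Bigl(1-\frac{t}{kQ-h}\Bigr).$$
Thus $\Pr(\mathcal A\mid S)=\gamma$ for every $S$, where $\gamma=\gamma_{2dk}$. Conditioned on avoiding $S$, these data are distributed as the first $t$ data of a shuffled $k$-text for $U\setminus S$. So the law of $(S,s)$ conditioned on $\mathcal A$ is exactly that of the missing set and the configuration in the experiment of the theorem.

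The factors in the product decrease, and the first $4dk$ of them are at least $1-2\theta/k$. Therefore
$$\gamma_{4dk}\le\gamma^2\qquad\text{and}\qquad\gamma^2\ge(1-2\theta/k)^{4dk}\ge(1-8\theta)^d\ge(3/4)^d .\tag{5}$$

Let $\Lambda_j=\{a(j,y):y\in\{0,1\}^d\}$. This is a uniformly random line for the $j$-th segment, independent of $s$. Call $j$ *rich* if $\Lambda_j$ contains at least $\delta4^d$ pairs which are $\delta$-exchangeable at $s$. Let $\mathcal B$ be the event that fewer than $d/2$ of the $j$ are rich. It depends only on $(s,a)$. Proposition 3.4 and Markov's inequality give $\Pr(\mathcal B)\le2\varepsilon$.

To carry this bound over to the conditioned experiment, put $\psi=\Pr(\mathcal A\mid s,a)$. Let $\widetilde S$ have the same centre as $S$ and independently chosen pairs. Then $\mathbb E\psi^2$ is the probability that all words of $S\cup\widetilde S$ have count $0$. The two sets intersect with probability at most $4d/(2^d-1)$. By (5),
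$$\mathbb E\psi^2\le\gamma_{4dk}+\frac{4d}{2^d-1}\le2\gamma^2 .$$
The Cauchy–Schwarz inequality now gives
$$\Pr(\mathcal B\mid\mathcal A)=\frac{\mathbb E[\mathbf 1_{\mathcal B}\,\psi]}{\gamma}\le2\sqrt\varepsilon .\tag{6}$$
From here on, all probabilities are conditioned on $\mathcal A$.

**Many missing pairs are exchangeable.** Given $(s,a)$, the pairs $P_j$ are still independent, and $P_j$ is uniform among the pairs of words of count $0$ in $\Lambda_j\setminus\{a\}$. Call $j$ *open* if $P_j$ is $\delta$-exchangeable at $s$ and $a\notin P_j^\times$.

Exchangeable pairs consist of words of count $0$. Since crossing is an involution, at most $2\cdot2^d$ pairs in $\Lambda_j$ contain $a$ or have a crossing which contains $a$. So a rich $j$ is open with probability at least
$$\frac{\delta4^d-2\cdot2^d}{4^d/2}\ge\delta .$$
For $(s,a)$ outside $\mathcal B$, the number of open $j$ is thus a sum of independent indicators with mean at least $\delta d/2$. By Chebyshev's inequality, it is below $\delta d/4$ with probability at most $8/(\delta d)$. With (6), we obtain
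$$\Pr(\text{fewer than }\delta d/4\text{ of the }j\text{ are open})\le2\sqrt\varepsilon+\frac8{\delta d}.\tag{7}$$

**The remaining data do not help.** Write $s=(\mu,A)$ and put $W=s+k[S]$. The remaining data are a uniformly random arrangement with count vector $k[U]-A-k[S]$. Both this vector and $\mu$ are determined by $W$. Hence, given $W$, the later conjectures of $M$ are independent of $S$. They single out at most one language for which $M$ can succeed.

Given $W$, a missing set $S^*$ of a member of $\mathcal L_{d,d}$ is possible only if its words have count $0$ in $W-k[S^*]$. Among such sets, the conditional probability of $S^*$ is proportional to $p(W-k[S^*])$.

For each open $j$, let $S^{(j)}$ be $S$ with $P_j$ replaced by $P_j^\times$. These sets are distinct, and each is the missing set of a member of $\mathcal L_{d,d}$. We have
$$W-k[S^{(j)}]=s+k[P_j]-k[P_j^\times].$$
All words of $S^{(j)}$ have count $0$ in this configuration, and its value under $p$ is at least $\delta p(s)$. So, given $W$, each $S^{(j)}$ is at least $\delta$ times as likely as the true set $S$. If at least $\delta d/4$ of the $j$ are open, the true set therefore has conditional probability at most $\rho=4/(\delta^2d)$.

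Given $W$ and the later conjectures, $M$ succeeds for at most one value of $S$. Hence the event that $M$ succeeds while the true set has conditional probability at most $\rho$ has probability at most $\rho$. By (7), $M$ succeeds with probability at most
$$2\sqrt\varepsilon+\frac8{\delta d}+\frac4{\delta^2d}.$$
This holds for all large $d$, uniformly in the setting. As $\varepsilon$ was arbitrarily small, the second claim follows. $\square$

In particular, $\mathcal L$ is not automatically partially learnable from $k$-text for any finite $k$, and hence not from balanced text.

**Remark 4.4.** The proof uses that $M$ is automatic only during the first $t\le\varepsilon Q$ cycles. So, for every fixed $\varphi>0$, the success probability still tends to $0$ if an arbitrary device takes over the memory after the first $\varphi$-fraction of the data and stores everything that follows.

## 5. Hints and repeated words

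A verifier is given a whole index before the text starts, while a learner is given nothing. In between lies a learner which receives a short hint about the target; Jain, Stephan and Zeugmann (2012) studied such help for recursive learners. We allow each hint to select an arbitrary, possibly random, setting. For a member of $\mathcal L$ with words of length $n$, the index itself is a sufficient hint of $O(n)$ bits. If all orders have to be handled, this is optimal up to a constant factor depending on the learner and on $k$.

**Theorem 5.1.** *For every automatic learner $M$ and every finite $k\ge1$, there are $\ell$ and $\beta>0$ such that the following holds for all $d\ge2$ and the word length $n=d(\ell+1)$. Suppose that each $L\in\mathcal L_{d,\ell}$ has a hint with which $M$ succeeds with probability at least $1/2$ on every $k$-text for $L$. Then at least $2^{\beta n-1}$ different hints are used.*

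**Proof.** Take $\ell_0$ from Corollary 3.5, and let $\ell=\ell_0+1$ and $a=(0^\ell2)^d$. The sets
$$U_j=\{a(j,1y):y\in\{0,1\}^{\ell_0}\}$$
are pairwise disjoint boxes which do not contain $a$. Let $\mathcal T_j$ be the set of all arrangements of $k$ copies of $U_j\setminus P$, where $P$ ranges over the pairs in $U_j$. These arrangements have equal length, and their number $R\ge2$ does not depend on $j$ or $d$.

Let $\tau_0$ be a fixed arrangement of $k$ copies of each word of $(\{0,1\}^\ell2)^d$ outside $U_1\cup\dots\cup U_d$. Each of the $R^d$ sequences $\tau_0\tau_1\cdots\tau_d\#^\infty$ with $\tau_j\in\mathcal T_j$ is a $k$-text for a member of $\mathcal L_{d,\ell}$.

Fix a setting. For each $j$ and each memory $\mu$ at the start of $\tau_j$, apply Corollary 3.5 with initial memory $\mu$ and the remaining auxiliary words. It gives $\tau(j,\mu),\tau'(j,\mu)\in\mathcal T_j$ which omit different pairs and lead to the same memory. Normalise a text by replacing $\tau_j$ with $\tau(j,\mu)$ whenever it equals $\tau'(j,\mu)$ for the current memory $\mu$. This does not change the memories between the parts, and there are $(R-1)^d$ normalised texts.

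Two different texts with the same normalisation omit different pairs in some $U_j$, but end with the same memory. So $M$ succeeds on at most one of them. Hence, in every setting, $M$ succeeds on at most a fraction $(1-1/R)^d$ of the $R^d$ texts.

Averaging over the settings selected by one hint and summing over the hints shows that their number is at least $\frac12(1-1/R)^{-d}$. Take $\beta=-\log_2(1-1/R)/(\ell+1)$. $\square$

Hölzl et al. (2017, Theorem 3.5) showed that verification can fail when each word is allowed to occur once or twice. The number of doubled words in their argument grows with the word length. The exact threshold is as follows. Call a text *$r$-redundant* if no word occurs more than twice and at most $r$ words occur twice.

**Theorem 5.2.**

1. *Every automatic family satisfying the tell-tale condition is verifiable from $1$-redundant text.*
2. *The automatic family of all sets $\{0,1\}^n\setminus S$ with $n\ge3$ and $|S|\le2$ satisfies the tell-tale condition, but is not even partially verifiable from $2$-redundant text.*

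**Proof.** For the first claim, let $c_e$ be the length-lexicographically least word such that the set $D_e$ of words of $L_e$ below $c_e$ is a tell-tale. The mapping $e\mapsto c_e$ is first-order definable and hence automatic (Hölzl et al., 2017, Definition 2.4). Read each word as a number, with the least significant digit first and the letters as distinct nonzero digits. This coding is injective and addition is automatic.

**Algorithm.** The verifier runs through $D_e$, one element per cycle, to compute its size and the sum of its elements. In parallel, it counts and adds up the data which lie in $D_e$. It says *yes* iff the first computation has finished, no word outside $L_e$ has appeared, and one of the following holds:

- the count is $|D_e|+1$;
- the count is $|D_e|$ and the two sums agree.

**Verification.** Only finitely many data lie in $D_e$, so the conjectures converge. On a $1$-redundant text for $L_e$, one of the two conditions eventually holds. If the text contains a word outside $L_e$, the verifier converges to *no*. In the remaining case, the text is for a member of the family properly contained in $L_e$, so it omits a word of $D_e$. The final count is then at most $|D_e|$. Equality requires that exactly one word of $D_e$ is absent and another one is doubled, and then the sums differ.

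For the second claim, the tell-tale condition holds because all languages are finite. Given a verifier, take $\ell_0$ from Corollary 3.5 with $k=1$, and let $e$ be an index of $U=\{0,1\}^{\ell_0}$. Apply the corollary with the memory after reading $e$ as the initial memory. Let $\tau$ list once each word of $U$ which does not occur in $\sigma'$. Then
$$[\sigma'\tau]=[U]\qquad\text{and}\qquad[\sigma\tau]=[U]-[P]+[P'].$$
So $\sigma'\tau\#^\infty$ is a one-one text for $L_e$, while $\sigma\tau\#^\infty$ is a $2$-redundant text for $U\setminus P$. After $\sigma$ and $\sigma'$, the verifier issues the same conjectures on both texts. It is therefore wrong on one of them. $\square$

## 6. Conclusion

Exact repetition counts allow an automatic device to check a given index. They do not allow it to find one, even if the target and the order are random and a small constant success probability would be acceptable. Table 1 places the results next to the earlier positive ones.

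| Task and type of text | Automatic families with tell-tale condition | Reference |
|---|---|---|
| Learning from fat text | Always possible | Jain, Luo and Stephan (2012) |
| Verifying from balanced text | Always possible | Hölzl et al. (2017) |
| Partial learning from shuffled $k$-text, $k$ fixed and finite | Success probability on $\mathcal L_{d,d}$ tends to $0$ | Theorem 4.3 |
| Learning from all $k$-texts with a hint, $k$ fixed and finite | $\mathcal L$ needs hints of linear length | Theorem 5.1 |
| Verifying from $1$-redundant text | Always possible | Theorem 5.2 |
| Verifying from $2$-redundant text | Not always possible | Theorem 5.2 |

Table 1: Positive results and their limits

Two quantitative questions remain. Theorem 4.3 does not determine how fast the best success probability decreases. It also does not determine how fast $k$ has to grow with the word length before shuffled $k$-texts suffice for all automatic families of finite languages.
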